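\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[A discrete time Pontryagin principle]{A discrete time Pontryagin principle in Banach spaces: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bachir and Blot stated a Pontryagin principle for discrete-time
infinite-horizon problems in Banach spaces, with convex control sets and
recursive surjectivity assumptions. Their proof calls on a multiplier rule
which requires the control sets to have interior points. This requirement is
missing from their statement, and an example shows that the statement is false
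as printed. We give a short proof of the principle when, in addition to their
differentiability and surjectivity assumptions, each control set has an
interior point relative to its closed affine hull. Separability is not needed,
and the multiplier of the criterion equals $1$. The whole adjoint sequence
comes from one application of the Hahn--Banach theorem, with no passage to the
limit on multipliers. Without the interiority condition, the same argument
gives a necessary and sufficient condition for the principle to hold.
\end{abstract}
\maketitle

\noindent M.S.C. 2020: 49K27, 49K21, 93C55.

\section{Introduction}

Let $X$ and $U$ be real Banach spaces. For $t\in\N$ we are given sets
$X_t\subset X$ and $U_t\subset U$, a mapping $f_t:X_t\times U_t\to X_{t+1}$ and
a function $\phi_t:X_t\times U_t\to\R$. Given $\sigma\in X_0$, a process
$(x,u)=((x_t)_{t\in\N},(u_t)_{t\in\N})\in\prod_tX_t\times\prod_tU_t$ is
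\emph{admissible} when
\begin{equation}\label{eq11}
x_0=\sigma,\qquad x_{t+1}=f_t(x_t,u_t)\quad(t\in\N).
\end{equation}
Write $J_h(x,u):=\sum_{t=0}^h\phi_t(x_t,u_t)$. Each of the following problems
asks for an admissible process $(\hat x,\hat u)$ with the indicated property.

\vskip2mm\noindent
$({\bf P}_1(\sigma))$: $\lim_hJ_h(\hat x,\hat u)$ exists in $\R$, and it is at
least $\lim_hJ_h(x,u)$ for every admissible $(x,u)$ for which the latter limit
exists in $\R$.

\vskip1mm\noindent
$({\bf P}_2(\sigma))$: $\limsup_h\,(J_h(\hat x,\hat u)-J_h(x,u))\ge0$ for every
admissible $(x,u)$.

\vskip1mm\noindent
$({\bf P}_3(\sigma))$: $\liminf_h\,(J_h(\hat x,\hat u)-J_h(x,u))\ge0$ for every
admissible $(x,u)$.

\vskip2mm
A standard route to necessary conditions, due in discrete time to Blot and
Chebbi \cite{BCh}, is to find multipliers for each finite horizon and let the
horizon tend to infinity; see \cite{BH} for the finite dimensional theory. In
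infinite dimension, normalized multipliers may tend weak-star to zero. Bachir
and Blot addressed this by finite codimension assumptions in \cite{BB1,BB2},
and then by recursive surjectivity assumptions in \cite[Theorem 2.1]{BB}, which
is the subject of this note. Their argument combines a closed range lemma, a
multiplier rule, estimates and a Baire category lemma taken from \cite{BB2},
weak-star compactness and a diagonal extraction. We know of no other proof. (We
refer throughout to the arXiv versions of \cite{BB} and \cite{BB2}.)

That theorem cannot be proved exactly as printed, because \emph{it is false},
even for compact control sets and linear dynamics in Hilbert spaces
(Example \ref{ex61}). The gap is in \cite[Lemma 4.3]{BB}. The multiplier rule
used there, \cite[Theorem 5.3]{Ja} as restated in \cite[Theorem 4.4]{BB2},
requires a convex set with nonempty interior, whereas the $U_t$ are only assumed
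convex. So the argument of \cite{BB} needs ${\rm int}\,U_t\ne\emptyset$ for all
$t$. We prove the theorem under a weaker, relative, interiority condition,
without separability, and with the multiplier of the criterion equal to $1$.

The proof works on finitely supported sequences, which lets us treat all
horizons at once. It has three steps.\\
\underline{First step}: the surjectivity assumptions say that every finitely
supported perturbation of the linearized system can be compensated by a
finitely supported tangent variation.\\
\underline{Second step}: by Lyusternik's theorem, no finitely supported tangent
solution of the linearized system improves the criterion to first order.\\
\underline{Third step}: the algebraic Hahn--Banach theorem turns these two facts
into one linear form, whose components are the adjoint variables. They are
continuous by the open mapping theorem.

The individual tools are not new. The first step is the backward substitution of
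\cite[Lemma 4.2(ii)]{BB}, carried out inside the tangent cones. The second is
the classical argument behind multiplier rules \cite{IT,Ja}. Obtaining a
multiplier from a value function is standard in convex duality \cite{Roc}, and
surjectivity on a cone is a well known source of normal multipliers \cite{ZK}.
The simplification comes from applying Hahn--Banach once, to the union of all
horizons. No sequence of multipliers then has to be built, normalized or shown
to have a nonzero limit.

Section 2 states the theorem, Section 3 collects three general facts, and
Sections 4 and 5 carry out the three steps. Section 6 is not needed for the
proof. It contains the counterexample and determines exactly when the printed
statement is true.

\section{The main result}

Fix an admissible process $(\hat x,\hat u)$. Put $C_t:=U_t-\hat u_t$. Let $T_t$
be the closure of $\R_+C_t$, that is, the tangent cone of $U_t$ at $\hat u_t$,
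and let $E_t$ be the closed linear span of $C_t$. With $D_1,D_2$ denoting the
partial differentials at $(\hat x_t,\hat u_t)$, we abbreviate
\[
A_t:=D_1f_t,\qquad B_t:=D_2f_t,\qquad a_t:=D_1\phi_t,\qquad b_t:=D_2\phi_t .
\]
The hypotheses of \cite{BB} are the following.

\vskip2mm\noindent
{\bf (H1)}: $X$ and $U$ are separable.

\vskip1mm\noindent
{\bf (H2)}: Each $X_t$ is open and each $U_t$ is convex.

\vskip1mm\noindent
{\bf (H3)}: At $(\hat x_t,\hat u_t)$, each $\phi_t$ is Fr\'echet differentiable
and each $f_t$ is continuously Fr\'echet differentiable.

\vskip1mm\noindent
{\bf (H4)}: $A_tB_{t-1}(U)+B_t(T_t)=X$ for all $t\ge2$.

\vskip1mm\noindent
{\bf (H5)}: $A_1B_0(T_0)+B_1(T_1)=X$.

\vskip1mm\noindent
{\bf (H6)}: $T_0$ and $T_1$ have nonempty interiors in their affine hulls.

\vskip2mm\noindent
As in \cite{BB}, (H3) refers to local extensions of $\phi_t$ and $f_t$ to a
neighborhood of $(\hat x_t,\hat u_t)$ in $X\times U$; we denote them by the same
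letters. We discard (H1), and we replace (H6) by a stronger condition.

\vskip2mm\noindent
{\bf (H6$'$)}: For all $t\in\N$, $C_t$ has nonempty interior in $E_t$.

\vskip2mm\noindent
This says that $U_t$ has an interior point relative to its closed affine hull.
It holds for a convex set which has nonempty interior or is finite dimensional.
It does not prevent $\hat u_t$ from being a boundary point.

\begin{theorem}\label{th21}
Let $(\hat x,\hat u)$ be optimal for $({\bf P}_i(\sigma))$ for some
$i\in\{1,2,3\}$, and assume {\rm (H2)--(H5)} and {\rm (H6$'$)}. Then there are
$\lambda_0\in\R$ and $p_t\in X^*$, $t\ge1$, such that
\begin{enumerate}
\item $(\lambda_0,p_1,p_2)\ne(0,0,0)$;
\item $\lambda_0\ge0$;
\item $p_t=p_{t+1}\circ A_t+\lambda_0a_t$ for all $t\ge1$;
\item $\langle\lambda_0b_t+p_{t+1}\circ B_t,\,u_t-\hat u_t\rangle\le0$ for all
$t\in\N$ and $u_t\in U_t$.
\end{enumerate}
Moreover one can take $\lambda_0=1$.
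\end{theorem}

Conclusions (1)--(4) are those of \cite[Theorem 2.1]{BB}, where they are
asserted under (H1)--(H6). Theorem \ref{th21} includes every case in which the
multiplier rule invoked in \cite{BB} applies.

\section{Functional analytic results}

Besides the Hahn--Banach and open mapping theorems, the proof of
Theorem \ref{th21} quotes only Lyusternik's tangent space theorem
\cite[\S0.2]{IT}.

\begin{proposition}[Lyusternik]\label{prop31}
Let $E,F$ be Banach spaces and let $g$ be a mapping from a neighborhood of $0$
in $E$ into $F$, continuously Fr\'echet differentiable at $0$, with $g(0)=0$
and $Dg(0)$ surjective. For each $d\in\ker Dg(0)$ there are vectors $d(s)\in E$,
defined for small $s>0$, such that $g(s\,d(s))=0$ and $d(s)\to d$ as
$s\downarrow0$.
\end{proposition}

\begin{proposition}\label{prop32}
Let $C$ be a convex subset of a normed space, with $0\in C$. Let
$e\in{\rm int}\,C$ and $v\in\overline{\R_+C}$. If $v(s)\to v+e$ as
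$s\downarrow0$, then $s\,v(s)\in C$ for small $s>0$.
\end{proposition}

\begin{proof}
Choose $r\ge0$ and $c\in C$ with $v+e-rc\in{\rm int}\,C$. For small $s$ we have
$v(s)-rc\in C$ and $s+sr\le1$. Then $s\,v(s)=s(v(s)-rc)+sr\,c$ is a convex
combination of $v(s)-rc$, $c$ and $0$.
\end{proof}

The next fact involves no topology.

\begin{proposition}\label{prop33}
Let $W,Z$ be real vector spaces, let $K\subset W$ be a convex cone containing
$0$, and let $L:W\to Z$ and $\Phi:W\to\R$ be linear. If $L(K)=Z$ and $\Phi\le0$
on $K\cap\ker L$, then there is a linear form $P$ on $Z$ such that
$\Phi+P\circ L\le0$ on $K$.
\end{proposition}

\begin{proof}
Set $q(z):=\inf\{-\Phi(w):w\in K,\ Lw=z\}$. The set on the right is nonempty. It
is bounded below by $\Phi(w')$, where $w'\in K$ is chosen with $Lw'=-z$, because
$w+w'\in K\cap\ker L$. Thus $q$ is real valued, and it is sublinear since $K$ is
a convex cone. By Hahn--Banach there is a linear form $P\le q$. For $w\in K$ we
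get $P(Lw)\le q(Lw)\le-\Phi(w)$.
\end{proof}

\section{Reduction to finitely supported variations}

For $h\ge1$ consider the following Banach spaces, with the maximum norm:
\begin{align*}
W_h&:=\Big\{w=(y_t,v_t)_{t\in\N}\in\prod_{t\in\N}(X\times E_t):\
y_0=0,\ (y_t,v_t)=0\text{ for }t>h\Big\},\\
Z_h&:=\{z=(z_t)_{t\in\N}\in X^{\N}:\ z_t=0\text{ for }t>h\}.
\end{align*}
Let $K_h$ be the closed convex cone of those $w\in W_h$ with $v_t\in T_t$ for
all $t$. Let $W$, $Z$, $K$ be the increasing unions of the $W_h$, $Z_h$, $K_h$.
The linearized system $L:W\to Z$ and the linearized criterion $\Phi:W\to\R$ are
\[
(Lw)_t:=A_ty_t+B_tv_t-y_{t+1},\qquad
\Phi(w):=\sum_{t\in\N}(a_ty_t+b_tv_t).
\]
Both are continuous on each $W_h$, and $L(W_h)\subset Z_h$.

\begin{lemma}\label{lem41}
Under {\rm (H2)--(H5)}, $L(K_h)=Z_h$ for all $h\ge1$.
\end{lemma}

\begin{proof}
Let $z\in Z_h$. Start from $y_{h+1}=0$. For $t=h,\dots,2$ in turn, (H4) provides
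$y_t\in X$ and $v_t\in T_t$ with $A_ty_t+B_tv_t=z_t+y_{t+1}$. Then (H5) provides
$v_0\in T_0$ and $v_1\in T_1$ with
$A_1B_0v_0+B_1v_1=z_1+y_2+A_1z_0$. Putting $y_1:=B_0v_0-z_0$, we obtain
$w\in K_h$ with $Lw=z$.
\end{proof}

Under (H6$'$), fix for each $t$ an interior point $e_t$ of $C_t$ in $E_t$. Let
$e^h\in W_h$ have components $(0,e_t)$ for $t\le h$. Since $C_t\subset T_t$, the
point $e^h$ is interior to $K_h$ in $W_h$.

\begin{lemma}\label{lem42}
Under the assumptions of Theorem \ref{th21}, $\Phi\le0$ on $K\cap\ker L$.
\end{lemma}

\begin{proof}
Let $w\in K_h$ with $Lw=0$. By Lemma \ref{lem41} choose $k\in K_h$ with
$Lk=-Le^h$. For $n\in\N$ put $d:=nw+k+e^h$, so that $d\in\ker L$. It suffices to
prove $\Phi(d)\le0$: dividing by $n$ and letting $n\to\infty$ then gives
$\Phi(w)\le0$.

Define $g$ near $0$ in $W_h$, with values in $Z_h$, by
\[
g(y,v)_t:=f_t(\hat x_t+y_t,\hat u_t+v_t)-\hat x_{t+1}-y_{t+1}.
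\]
Then $g(0)=0$, and $Dg(0)=L|_{W_h}$ is onto by Lemma \ref{lem41}.
Proposition \ref{prop31} gives $d(s)=(y(s),v(s))\to d$ in $W_h$ with
$g(s\,d(s))=0$. Consider the process
\[
(x^s,u^s):=(\hat x+s\,y(s),\ \hat u+s\,v(s)).
\]
For $t\le h$ the limit of $v_t(s)$ belongs to $T_t+e_t$. Hence, for small $s$,
$u^s_t\in U_t$ by Proposition \ref{prop32} applied in $E_t$, and $x^s_t\in X_t$
because $X_t$ is open. Since $g(s\,d(s))=0$, the process is admissible.

It coincides with $(\hat x,\hat u)$ at all dates $t>h$. So
$J_m(x^s,u^s)-J_m(\hat x,\hat u)$ does not depend on $m\ge h$, and optimality in
any of the three senses gives
\[
0\ge J_h(x^s,u^s)-J_h(\hat x,\hat u)=s\,\Phi(d)+o(s).
\]
Therefore $\Phi(d)\le0$.
\end{proof}

\section{Proof of the main theorem}

By Lemmas \ref{lem41} and \ref{lem42}, Proposition \ref{prop33} yields a linear
form $P$ on $Z$ with
\begin{equation}\label{eq51}
\Phi(w)+P(Lw)\le0\qquad(w\in K).
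\end{equation}
Since the elements of $Z$ have finite support, $P(z)=\sum_tp_{t+1}(z_t)$ for
certain linear forms $p_1,p_2,\dots$ on $X$.

These forms are continuous. Indeed, on $W_h$ the linear form $\Phi+P\circ L$ is
bounded above on a ball centered at $e^h$, so it is continuous, and so is
$P\circ L$. As $L:W_h\to Z_h$ is onto, it is open. Hence $P$ is continuous on
every $Z_h$.

Now apply \eqref{eq51} to a variation whose only nonzero entry is $y_t=y$, where
$t\ge1$ and $y\in X$. This gives $a_ty+p_{t+1}(A_ty)-p_t(y)\le0$. The same holds
for $-y$, so we have (3) with $\lambda_0=1$. A variation whose only nonzero entry
is $v_t=u_t-\hat u_t$ gives (4) with $\lambda_0=1$. Conclusions (1) and (2) are
then evident. \qed

\section{On the interiority condition}

We first show that (H6) cannot take the place of (H6$'$). We use the familiar
fact that a Hilbert cube has the whole space as tangent cone at its center; see
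\cite[Section 1]{BKR} for a related use of it.

\begin{example}\label{ex61}
Let $X=\ell^2(\N)$, with canonical basis $(\delta_n)$, and let $U=X\times\R$. Put
\[
Q:=\{\xi\in X:|\xi(n)|\le2^{-n}\text{ for all }n\},\qquad
S(\xi):=\sum_n\xi(n)\quad(\xi\in\ell^1).
\]
The series converges uniformly on $2Q$, so $S$ is bounded and continuous on $2Q$
for the norm of $X$. The set $\Gamma:=\{(\xi,S(\xi)):\xi\in Q\}$ is convex and
compact in $U$. Take $\sigma=0$ and
\[
X_t=X,\quad U_t=2^{-t}\Gamma,\quad
f_t(x,(\xi,r))=x+\xi,\quad \phi_t(x,(\xi,r))=r-\|x\|^2 .
\]
We claim that the zero process is optimal for all three problems and satisfies
(H1)--(H6), and that no multipliers satisfy (1)--(4).

\vskip1mm\noindent
\underline{Optimality.} For an admissible process, with $u_t=(\xi_t,S(\xi_t))$,
we have $x_{h+1}=\xi_0+\dots+\xi_h\in2Q$ and
\[
J_h(x,u)=S(x_{h+1})-\sum_{t=0}^h\|x_t\|^2 .
\]
If $\sum_t\|x_t\|^2=\infty$, this tends to $-\infty$. Otherwise $x_t\to0$, hence
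$S(x_{h+1})\to0$, and the limit is $-\sum_t\|x_t\|^2\le0$. For the zero process
$J_h=0$ for all $h$, so it is optimal in all three senses.

\vskip1mm\noindent
\underline{Hypotheses.} For $p\in X^*$, $\lambda\in\R$ and $t\in\N$ we have
\begin{equation}\label{eq61}
\big[\,p(\xi)+\lambda r\le0\text{ for all }(\xi,r)\in U_t\,\big]
\ \Longrightarrow\ (p,\lambda)=(0,0).
\end{equation}
Indeed, $\pm2^{-t-n}(\delta_n,1)\in U_t$, so $p(\delta_n)=-\lambda$ for all $n$.
Since $p(\delta_n)\to0$, we get $\lambda=0$ and then $p=0$. By \eqref{eq61} and
the separation theorem, the closed convex cone $T_t$ is all of $U$. This gives
(H6). It also gives (H4) and (H5), since $A_t$ is the identity and
$B_t(\xi,r)=\xi$. Conditions (H1)--(H3) are clear.

\vskip1mm\noindent
\underline{Absence of multipliers.} Conclusion (4) says that
$p_{t+1}(\xi)+\lambda_0r\le0$ on $U_t$. By \eqref{eq61}, $\lambda_0=0$ and
$p_{t+1}=0$ for all $t$, which contradicts (1).
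\end{example}

So some hypothesis must be added to \cite[Theorem 2.1]{BB}. The last proposition
shows that our construction of the multipliers works whichever one is chosen. It
uses the open mapping theorem for cones (\cite{Rob}; see also \cite{JM}):
\emph{if a continuous linear operator $L$ between Banach spaces maps a closed
convex cone onto the target space, then there is $c>0$ such that every $z$ in
the target is $Lw$ for some $w$ in the cone with $\|w\|\le c\|z\|$.}

\begin{proposition}\label{prop62}
For an admissible process satisfying {\rm (H2)--(H5)}, the following are
equivalent.
\begin{enumerate}
\item[(a)] There are multipliers satisfying {\rm (1)--(4)}.
\item[(b)] For each $h\ge1$ there is a nonzero
$(\lambda_0,p_1,\dots,p_{h+1})\in\R_+\times(X^*)^{h+1}$ satisfying {\rm (3)} and
{\rm (4)} at the dates $t\le h$.
\item[(c)] $\Phi\le0$ on $K\cap\ker L$.
\item[(d)] There are multipliers satisfying {\rm (1)--(4)} with $\lambda_0=1$.
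\end{enumerate}
\end{proposition}

\begin{proof}
The implications (d)$\Rightarrow$(a)$\Rightarrow$(b) are immediate.

Assume (b), fix $h$, and put $P(z):=\sum_{t\le h}p_{t+1}(z_t)$. Inequality (4)
extends from $C_t$ to $T_t$ by homogeneity and continuity. Summing (3) and (4)
over the dates gives $\lambda_0\Phi+P\circ L\le0$ on $K_h$. If $\lambda_0=0$,
then $P\le0$ on $L(K_h)=Z_h$, so $P=0$, which is excluded. Thus $\lambda_0>0$,
and (c) follows.

Assume (c). Lemma \ref{lem41} and Proposition \ref{prop33} give $P$ satisfying
\eqref{eq51}. Each $z\in Z_h$ is $Lw$ with $w\in K_h$ and $\|w\|\le c_h\|z\|$.
Hence $P(z)\le-\Phi(w)\le c_h\|\Phi|_{W_h}\|\,\|z\|$, and $P$ is continuous on
$Z_h$. The last paragraph of Section 5 now gives (d).
\end{proof}

Condition (b) is the existence of finite-horizon multipliers, which is the point
left unjustified in \cite[Lemma 4.3]{BB}. Thus, under the printed hypotheses,
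the theorem of \cite{BB} holds exactly when that step is valid, and the passage
from there to the infinite horizon needs neither (H1) nor (H6).

\end{document}
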